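\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks[4]
\journal{}

\begin{document}

\begin{frontmatter}

\title{Bias Correction of Arbitrary Order for Integrated Diffusion Models with Jumps, and the Sharp Sampling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift and the second infinitesimal moment of a jump-diffusion from $n$ observations of its time integral, taken at step $\Delta_n\to0$. For coefficients of any H\"older smoothness $\beta\ge1$ we construct local polynomial estimators that correct the smoothing bias and the discretization bias together. They are jointly asymptotically normal, with the bias and covariance of kernel estimators built from a continuous record of the hidden process. The process may be null recurrent and the jumps may have infinite variation. In the ergodic case the limit theorem holds at the optimal rate $(n\Delta_n)^{-\beta/(2\beta+1)}$ as soon as $n\Delta_n^{\beta+3/2}\to0$. This exponent is sharp: for either coefficient, the rate is attainable in the minimax sense if and only if $n\Delta_n^{\beta+3/2}$ is bounded.
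\end{abstract}

\end{frontmatter}

\section{Introduction}

A log price accumulates past returns, and a position accumulates past velocities. When the accumulated quantity is exposed to sudden shocks, a standard description is the integrated, or second-order, diffusion with jumps
\begin{equation}\label{om}
\left\{\begin{array}{l}
dY_t=X_t\,dt,\\[2pt]
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_{\mathscr E}c(X_{t-},z)\,\widetilde N(dt,dz).
\end{array}\right.
\end{equation}
Here $W$ is a Brownian motion and $\widetilde N$ is an independent compensated Poisson measure with intensity $dt\,\nu(dz)$, where $\nu$ is $\sigma$-finite on $\mathscr E=\mathbb R\setminus\{0\}$. Only $Y_0,Y_{\Delta_n},\dots,Y_{n\Delta_n}$ are observed. The aim is to estimate, at a given point $x$,
\[
\mu(x)\qquad\text{and}\qquad M(x)=\sigma^2(x)+\int_{\mathscr E}c^2(x,z)\,\nu(dz).
\]

Without jumps, parametric inference was developed by Ditlevsen and S{\o}rensen \cite{ds} and Gloter \cite{gl}, and nonparametric inference by Nicolau \cite{ni}, Comte, Genon-Catalot and Rozenholc \cite{cgr}, and Ji and Zhu \cite{jz}. With jumps, local constant estimators are studied in \cite{nw,slw,shz} and local linear estimators in \cite{cz,sw}. Funke and Schmisser \cite{fs} bound the $L^2$ risk of an adaptive drift estimator. When $X$ itself is observed, Bandi and Nguyen \cite{bn} and Park and Wang \cite{pw} dispense with stationarity.

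Our starting point is the main theorem of Song, Chen and Wang \cite{scw}. It states the consistency and the marginal asymptotic normality of local linear estimators of $\mu(x)$ and $M(x)$, for a stationary $\rho$-mixing process with jumps of finite variation. The rate is at best $(n\Delta_n)^{-2/5}$, and the conditions on the bandwidth $h_n$ force $n\Delta_n^{17/12}\to0$. (That theorem also lists $h_nn\Delta_n\to0$. This contradicts its Assumption 5, and we disregard it.)

Raising the degree of the local polynomial does not by itself lift these limits. The usual responses have a conditional bias of order $\Delta_n$, which leads to the requirement $h_nn\Delta_n^3\to0$ found among the hypotheses of \cite{nw}. The regressors are also noisy proxies of the hidden state. Song and Wang \cite[Section 2]{sw} note that their local linear construction does not extend to higher degrees.

This paper makes three contributions.

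First, we construct estimators of arbitrary degree whose total bias is $O(h_n^\beta)$ for $\beta$-smooth coefficients. The only restriction on the step is $\Delta_n=o(h_n^2)$. In the ergodic case this gives the rate $(n\Delta_n)^{-\beta/(2\beta+1)}$ when $n\Delta_n^{\beta+3/2}\to0$. For smooth coefficients, every polynomial decay of $\Delta_n$ is therefore allowed.

Second, we prove a joint central limit theorem in which the covariance is the same as for a continuous record of $X$. It requires neither stationarity, mixing, nor regular variation of return times, and it covers every jump activity index below $2$.

Third, we show that the sampling condition is sharp. If $n\Delta_n^{\beta+3/2}\to\infty$, no estimator of $\mu(x)$ or of $M(x)$ attains the above rate uniformly.

The construction combines several known devices. Combining increments over several lags goes back, for diffusions, to Stanton \cite{st}, and arbitrary polynomial sampling rates were reached in parametric models by Kessler \cite{ke}. Instrumental variables for polynomial regression with noisy regressors appear in \cite{hnip}. The cross product in our response for $M$ is the autocovariance correction of Zhou \cite{zh}, and our cutoff is in the spirit of Mancini \cite{ma}. For null recurrent processes we use regeneration and a deterministic equivalent of local time, as in \cite{hl,ll}.

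Section 2 defines the estimators and states the results. Section 3 gives two examples. The proofs are in the Appendix.

\section{Local Polynomial estimators and Large sample properties}

Write $\Delta=\Delta_n$, $h=h_n$, $t_i=i\Delta$, $T=n\Delta$ and $\la y\ra=1+|y|$. Fix $x\in\mathbb R$ and $\beta\ge1$. Let $d$ be the largest integer strictly below $\beta$, and let $U(u)=(1,u,\dots,u^d)^\top$. The data determine the averages
\[
\widetilde X_i=\frac{Y_{t_i}-Y_{t_{i-1}}}{\Delta},\qquad
\overline X^{(l)}_{i,k}=\frac{Y_{t_{i+lk}}-Y_{t_{i+(l-1)k}}}{k\Delta},\quad l=1,2,3,4 .
\]
The first is known at time $t_i$. The others are taken over four consecutive blocks of length $k\Delta$ after $t_i$. Put
\[
D_{i,k}=\overline X^{(3)}_{i,k}-\overline X^{(2)}_{i,k},\qquad
Q^\mu_{i,k}=D_{i,k},\qquad
Q^M_{i,k}=D_{i,k}^2+2D_{i,k}\big(\overline X^{(4)}_{i,k}-\overline X^{(3)}_{i,k}\big).
\]
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set $b=h^\gamma$ and $\chi_b(y)=\chi((y-x)/b)$. The Richardson weights $a_k=(-1)^{k-1}\binom mk$, $1\le k\le m$, satisfy
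\begin{equation}\label{rich}
\sum_ka_k=1,\qquad \sum_ka_kk^j=0\quad(1\le j<m).
\end{equation}
The constants $\gamma$ and $m$ are specified in Assumption \ref{a3}. For $f\in\{\mu,M\}$ and a kernel $K$, define the responses, regressors and instruments
\begin{align*}
R^f_i&=\sum_{k=1}^ma_k\,\chi_b\big(\overline X^{(1)}_{i,k}\big)\frac{Q^f_{i,k}}{k\Delta},\\
Z_i&=\sum_{k=1}^ma_k\,\chi_b\big(\overline X^{(1)}_{i,k}\big)\,U\Big(\frac{\overline X^{(1)}_{i,k}-x}{h}\Big),\qquad
G_i=(KU)\Big(\frac{\widetilde X_i-x}{h}\Big).
\end{align*}
Sums over $i$ run from $1$ to $n-4m$. The estimators of $\mu(x)$ and $M(x)$ are
\begin{equation}\label{est}
\hat f_n(x)=U(0)^\top\Big(\sum_iG_iZ_i^\top\Big)^{-1}\sum_iG_iR_i^f ,
\end{equation}
with the value $0$ if the matrix is singular. We normalize by
\[
\hat\ell_n=\frac\Delta h\sum_iK\Big(\frac{\widetilde X_i-x}{h}\Big).
\]

We now list the assumptions. Let $\|f\|_{\beta,y}$ be the sum of the supremum norms of $f,\dots,f^{(d)}$ and the $(\beta-d)$-H\"older constant of $f^{(d)}$, all taken on $[y-1,y+1]$.

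\begin{ass}\label{a1}
There are $C_0,q_0\ge1$, $\vartheta\in[0,1]$, $r\in[1,2)$ and a function $\zeta\ge0$ with $\int\zeta^q\,d\nu<\infty$ for all $q\ge r$, such that for all $y$ and $z$
\begin{align*}
|\mu(y)|+|\sigma(y)|&\le C_0\la y\ra^{\vartheta},& |c(y,z)|&\le\zeta(z)\la y\ra^{\vartheta},\\
\|\mu\|_{\beta,y}+\|\sigma\|_{\beta,y}&\le C_0\la y\ra^{q_0},& \|c(\cdot,z)\|_{\beta,y}&\le\zeta(z)\la y\ra^{q_0}.
\end{align*}
\end{ass}

\begin{remark}
The equation for $X$ then has a unique strong solution, which is a strong Markov process. We write $P^y$ and $E^y$ when $X_0=y$. The moment condition on $\nu$ in \cite{scw} corresponds to $r=1$.
\end{remark}

Let $L^a_t$ be the semimartingale local time of $X$ at level $a$. When $\sigma(x)\ne0$, put
\[
\ell_t=\frac{L^x_t}{\sigma^2(x)},\qquad \tau_j=\inf\{t:\ell_t>j\},\qquad v_n=1+E^x\ell_T,
\]
and let $\pi(A)=E^x\int_0^{\tau_1}\one_A(X_s)\,ds$.

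\begin{ass}\label{a2}
We have $\sigma(x)\neq0$ and $\liminf_{t\to\infty}|X_t-x|=0$ almost surely. Moreover, either

(a) $\int\la y\ra^q\,\pi(dy)<\infty$ for every $q$, or

(b) $\vartheta<1$ and $\int\la y\ra^{-q}\,\pi(dy)<\infty$ for some $q$.
\end{ass}

\begin{remark}\label{erg}
The initial law is arbitrary, and (b) admits null recurrent processes. Case (a) holds if $\sigma(x)\ne0$ and $X$ is stationary and ergodic, with a marginal law $\bar\pi$ that has all moments and has $x$ in its support. Indeed, for locally bounded $g\ge0$, Birkhoff's theorem gives $T^{-1}\int_0^Tg(X_s)ds\to\bar\pi(g)$. The strong law over the cycles $(\tau_{j-1},\tau_j]$ gives $\ell_T^{-1}\int_0^Tg(X_s)ds\to\pi(g)$. Near $x$, the measure $\pi$ has a density that is continuous at $x$ with value $1$ (Lemma \ref{l3}). Hence $\bar\pi=p(x)\pi$ and $\ell_T/T\to p(x)$, where $p(x)>0$ is the stationary density at $x$. By the same lemma $v_n\asymp T$. The case $\sigma(x)=0$ is treated in Remark \ref{pure}.
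\end{remark}

\begin{ass}\label{a3}
The kernel $K$ is a Lipschitz probability density supported in $[-1,1]$. The number $\gamma$ and the integer $m$ satisfy
\[
\frac{\beta-1}{\beta+1-r}<\gamma<1,\qquad 2m(1-\gamma)\ge\beta .
\]
\end{ass}

\begin{remark}
The kernel need not be symmetric. For $\beta=2$ and $r=1$ one may take $\gamma=2/3$ and $m=3$.
\end{remark}

\begin{ass}\label{a4}
$\Delta\to0$, $T\to\infty$, $h\to0$, $v_nh\to\infty$ and $\Delta\le h^2$.
\end{ass}

Let $S=\int KUU^\top du$, which is positive definite, and let $K^*=U(0)^\top S^{-1}UK$ be the equivalent kernel \cite{fg}. With $M_j(y)=\int c^j(y,z)\nu(dz)$, set $V=\int K^*(u)^2du$ and
\[
B_n^f=\int K^*(u)f(x+hu)\,du-f(x),\qquad
\Sigma(x)=\begin{pmatrix}M(x)&M_3(x)\\M_3(x)&M_4(x)\end{pmatrix}.
\]

\begin{theorem}\label{mr}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\Delta/h^2\to0$.

(i) We have $\hat\ell_n/\ell_T\to1$ in probability, both $\hat\ell_n/v_n$ and $v_n/\hat\ell_n$ are $O_P(1)$, and
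\[
|\hat\mu_n(x)-\mu(x)|+|\hat M_n(x)-M(x)|=O_P\big(h^\beta+(v_nh)^{-1/2}\big).
\]

(ii) If also $v_nh^{2\beta+1}=O(1)$, then
\[
\sqrt{h\hat\ell_n}\begin{pmatrix}\hat\mu_n(x)-\mu(x)-B_n^\mu\\ \hat M_n(x)-M(x)-B^M_n\end{pmatrix}\Longrightarrow N\big(0,V\Sigma(x)\big).
\]
In the ergodic setting of Remark \ref{erg}, the same vector multiplied by $\sqrt{hn\Delta}$ instead converges in law to $N(0,V\Sigma(x)/p(x))$.
\end{theorem}

\begin{remark}
We always have $B_n^f=O(h^\beta)$. If $\beta$ is an integer and $f^{(\beta)}$ is continuous near $x$, then
\[
B_n^f=\frac{h^\beta f^{(\beta)}(x)}{\beta!}\int u^\beta K^*(u)\,du+o(h^\beta).
\]
For $\beta=2$ this bias and the constant $V$ are those stated in \cite{scw}, although \eqref{est} is a different estimator. With $h\asymp T^{-1/(2\beta+1)}$, the condition $\Delta/h^2\to0$ reads $n\Delta^{\beta+3/2}\to0$. The first-order condition $hn\Delta^3\to0$ reads $n\Delta^{3+1/\beta}\to0$, which is more restrictive for every $\beta>2$.
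\end{remark}

\begin{remark}
The cross product in $Q^M_{i,k}$ serves to control the variance. An isolated jump of size $c$, at relative position $u$ in a sampling interval, contributes $\frac32\{u^2+(1-u)^2\}c^2$ to the customary sum $\frac32\sum(\widetilde X_{i+1}-\widetilde X_i)^2$. For uniform $u$ this weight has mean $1$ but mean square $21/20$. With the cross product the weight is $u^2+(1-u)^2+2u(1-u)=1$ for every $u$.
\end{remark}

\begin{remark}\label{ci}
Under the conditions of Theorem \ref{mr}(i),
\[
\hat M_{j,n}=\frac{j+1}{2h\hat\ell_n}\sum_iK\Big(\frac{\widetilde X_i-x}h\Big)D_{i,1}^j\stackrel{P}{\longrightarrow}M_j(x),\qquad j=3,4 .
\]
So if $v_nh^{2\beta+1}\to0$, part (ii) gives confidence regions that are computed in the same way for positive and null recurrent processes. For the drift, the interval is $\hat\mu_n(x)\pm z_{1-\alpha/2}\{V\hat M_n(x)/(h\hat\ell_n)\}^{1/2}$.
\end{remark}

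We turn to sharpness. Fix $r$, $q_0$, $C_0$ and finite constants $C_q$, $q\ge r$. Let $\Theta$ be the class of models $(\mu,\sigma,c,\nu)$, started at $X_0=x$ and $Y_0=0$, that satisfy Assumption \ref{a1} with $\vartheta=1$, Assumption \ref{a2}(a), and
\[
|\sigma(x)|\ge1/C_0,\qquad \int\zeta^q\,d\nu+\int\la y\ra^q\,\pi(dy)\le C_q\quad(q\ge r).
\]
Put $\mathfrak r_n=T^{-\beta/(2\beta+1)}$ and $\mathcal R^f_n(s)=\inf_{\tilde f}\sup_\Theta P(|\tilde f-f(x)|\ge s)$. The infimum is over all estimators based on $Y_{t_0},\dots,Y_{t_n}$.

\begin{theorem}\label{sharp}
Let $\Delta\to0$, $T\to\infty$ and $f\in\{\mu,M\}$.

(i) Under Assumption \ref{a3}, for every $\epsilon>0$ there are $A,C\ge1$ such that the estimator \eqref{est} with $h=A\max\{T^{-1/(2\beta+1)},\sqrt\Delta\}$ satisfies
\[
\limsup_n\,\sup_\Theta P\big(|\hat f_n(x)-f(x)|\ge C(\mathfrak r_n+\Delta^{\beta/2})\big)\le\epsilon .
\]

(ii) Let the constants $C_0$ and $C_q$ be large enough. Then $\liminf_n\mathcal R_n^f(s_n)\ge1/2$ if $s_n=o(\mathfrak r_n)$. The same holds if $s_n=O(\mathfrak r_n)$ and $n\Delta^{\beta+3/2}\to\infty$. Consequently
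\[
\lim_{C\to\infty}\limsup_n\mathcal R_n^f(C\mathfrak r_n)=0\quad\Longleftrightarrow\quad n\Delta^{\beta+3/2}=O(1).
\]
\end{theorem}

\begin{remark}
Part (i) imposes no relation between $\Delta$ and $T$. Part (ii) identifies exactly when $\mathfrak r_n$ is the minimax rate. We do not claim that $\Delta^{\beta/2}$ is the best rate under coarser sampling.
\end{remark}

\section{Examples}

\textbf{Example 1 (Finite activity, ergodic).} Let $dX_t=\{-X_t+\mu_1(X_t)\}dt+dW_t+dJ_t$. Here $\mu_1$ and all its derivatives are bounded, and $J$ is a compound Poisson process with centered normal jumps. Assumption \ref{a1} holds for every $\beta$. Step 1 of the proof of Theorem \ref{sharp}(ii) gives Assumption \ref{a2}(a), and then $v_n\asymp T$ by the renewal theorem. If $\Delta=n^{-a}$ with $0<a<1$, Theorem \ref{mr} gives asymptotic normality at rate $T^{-\beta/(2\beta+1)}$ for every $\beta\ge1$ with $\beta>1/a-3/2$. The conditions of \cite{scw} require $a>12/17$.

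\medskip
\textbf{Example 2 (Infinite variation, null recurrent).} Let $X$ be a centered L\'evy process with $\sigma=1$ and $\nu(dz)=|z|^{-1-\alpha}e^{-|z|}dz$, where $1\le\alpha<2$. It is recurrent, its invariant measure $\pi$ is Lebesgue measure, and $v_n\asymp\sqrt T$. Assumptions \ref{a1} and \ref{a2}(b) hold with $\vartheta=0$ and $r\in(\alpha,2)$. Theorem \ref{mr} gives asymptotic normality at rate $T^{-\beta/(4\beta+2)}$ when $\Delta=o(T^{-1/(2\beta+1)})$.

\section{Appendix}

Assumptions \ref{a1}--\ref{a4} are in force in Sections \ref{sl} and \ref{sp}. Write $v=v_n$ and $\delta=\sqrt\Delta$, so that $\delta\le h\le b\le1/2$ for large $n$. Let $E_i$ denote conditional expectation given $\mathscr F_{t_i}$. By conditioning we may take $X_0$ deterministic.

The symbol $\varepsilon_n$ denotes a deterministic sequence with $\delta/h\le\varepsilon_n=\delta/h+o(1)$. The $o(1)$ term and the constants $C,q$ may change from line to line. All bounds are for large $n$. Their constants, including those implicit in $O_P$, do not depend on the bandwidth sequence.

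\subsection{Some Technical Lemmas with Proofs}\label{sl}

\begin{lemma}\label{l1}
Let $X^*_t=\sup_{s\le t}|X_s-X_0|$. For $q\ge2$ and $t$ in a bounded interval,
\begin{equation}\label{mom}
E^y(X_t^*)^q\le Ct\la y\ra^{q\vartheta}.
\end{equation}
For $y$ in a compact set and all $u>0$,
\begin{equation}\label{tail}
P^y(X^*_t>u)\le C(\sqrt t/u)^q+Ct\min(u^{-r},u^{-q}).
\end{equation}
\end{lemma}

\begin{proof}
We use the Burkholder--Rosenthal inequality: for a martingale started at $0$, the $q$th moment of its supremum is at most a constant times the $(q/2)$th moment of its predictable bracket plus the expected sum of the $q$th absolute powers of its jumps. With Gronwall's lemma it gives $E^y\sup_{s\le t}\la X_s\ra^q\le C\la y\ra^q$. A second application gives \eqref{mom}, and hence \eqref{tail} for $u\ge1$.

Let $u<1$. A jump with $\zeta>u$ occurs before $t$ with probability at most $Ctu^{-r}$. The compensator of these jumps has expected variation at most $Ctu^{1-r}$. The supremum of the remaining part of $X-y$ has $q$th moment at most $C(t^{q/2}+tu^{q-r})$. Now apply Markov's inequality.
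\end{proof}

Let $\mathcal Tf$ be the Taylor polynomial of $f$ at $x$ of degree $d$. Put $\theta^f=(h^lf^{(l)}(x)/l!)_{0\le l\le d}$ and define the residuals
\[
e_i^f=R_i^f-Z_i^\top\theta^f=R_i^f-\sum_ka_k(\chi_b\mathcal Tf)\big(\overline X^{(1)}_{i,k}\big).
\]

\begin{lemma}\label{l2}
For $f\in\{\mu,M\}$,
\[
\big|E_ie_i^f-\chi_b(X_{t_i})(f-\mathcal Tf)(X_{t_i})\big|\le C\delta^\beta\la X_{t_i}\ra^q .
\]
\end{lemma}

\begin{proof}
By the Markov property take $i=0$ and $X_0=y$. Let $\Lambda_l(u)=(1-|u-l|)^+$ and $w=(1,\Lambda_0,\Lambda_2,\Lambda_3)$. With $\xi^0=(y,y,0,0)$ and $t=k\Delta$, define
\[
\Xi^k_u=\xi^0+\int_0^{ut}w(s/t)\,dX_s,\qquad 0\le u\le4 .
\]
The first coordinate is $X_{ut}$. Integration by parts shows that the other three coordinates of $\Xi_4^k$ are $\overline X^{(1)}_{0,k}$, $D_{0,k}$ and $\overline X^{(4)}_{0,k}-\overline X^{(3)}_{0,k}$. For smooth $F$ with derivatives of polynomial growth, It\^o's formula gives
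\begin{equation}\label{dyn}
EF(\Xi^k_u)=F(\xi^0)+t\int_0^uE\,\mathcal L_{u'}F(\Xi^k_{u'})\,du'.
\end{equation}
Here, with $\partial_w$ the derivative in the direction $w(u)$,
\begin{align*}
\mathcal L_uF(\xi)&=\mu(\xi_1)\partial_wF(\xi)+\tfrac12\sigma^2(\xi_1)\partial_w^2F(\xi)+\int\Gamma(\xi,c(\xi_1,z))\,\nu(dz),\\
\Gamma(\xi,c)&=F(\xi+cw(u))-F(\xi)-c\,\partial_wF(\xi).
\end{align*}
The operator $\mathcal L_u$ does not depend on $k$.

\emph{Step 1: smoothing the coefficients.} Take a smooth function supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,d$. Let $g_\delta$ be the convolution of $g$ with this function at scale $\delta$. Then
\[
|g_\delta(y)-g(y)|\le C\delta^\beta\|g\|_{\beta,y},\qquad |g_\delta^{(j)}(y)|\le C_j(1+\delta^{\beta-j})\|g\|_{\beta,y}\quad(j\ge0).
\]
Define $\mathcal L^\delta_u$ by replacing $\mu$, $\sigma^2$ and $c(\cdot,z)$ with their smoothed versions.

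Put $\varpi(j)=b^{-j}+\delta^{\beta-j}$. Since $\delta\le b\le1$, the function $\varpi$ is increasing and $\varpi(j)\varpi(j')\le3\varpi(j+j')$. A family of smooth functions $F$ is said to lie in $\mathcal S_j$ if for each multi-index $\alpha$ there are $C,q$, common to the family and independent of $n$, with
\[
|\partial^\alpha F(\xi)|\le C\varpi(j+|\alpha|)(1+|\xi|)^q .
\]
We claim that, uniformly in $u$, $F\in\mathcal S_j$ implies
\begin{equation}\label{sym}
\mathcal L_u^\delta F\in\mathcal S_{j+2},\qquad
|(\mathcal L_u-\mathcal L_u^\delta)F(\xi)|\le C\delta^\beta\varpi(j+2)(1+|\xi|)^q .
\end{equation}
For the differential part this follows from Leibniz's rule. For the integral part, Taylor's formula gives
\begin{equation}\label{gam}
|\partial_\xi^\alpha\partial_c^l\Gamma(\xi,c)|\le C|c|^{(2-l)^+}\varpi\big(j+|\alpha|+(l\vee2)\big)(1+|\xi|+|c|)^q .
\end{equation}
A derivative of order $s$ of $\Gamma(\xi,c_\delta(\xi_1,z))$ is a finite sum of terms
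\[
\partial^\alpha_\xi\partial_c^l\Gamma\cdot c_\delta^{(j_1)}\cdots c_\delta^{(j_l)},\qquad j_1,\dots,j_l\ge1,\quad |\alpha|+\bar\jmath=s,
\]
where $\bar\jmath=j_1+\dots+j_l$. If $l\ge1$, then $\beta\ge1$ gives $\sum_a(j_a-\beta)^+\le(\bar\jmath-l+1-\beta)^+$. So the product of derivatives of $c_\delta$ is at most $C\zeta^l\varpi(\bar\jmath-l+1)\la\xi_1\ra^q$. Also $(l\vee2)-l+1\le2$ for $l\ge1$. Hence every term, including the one with $l=0$, is at most
\[
C\zeta^2(1+\zeta)^q\,\varpi(j+s+2)(1+|\xi|)^q .
\]
This is $\nu$-integrable, which proves the first claim in \eqref{sym}. The second follows from \eqref{gam} with $\alpha=0$, $l=1$, and from $|c-c_\delta|\le C\delta^\beta\zeta\la\xi_1\ra^{q_0}$.

\emph{Step 2: extrapolation.} Let $F\in\mathcal S_0$. Apply \eqref{dyn} $m$ times, replacing $\mathcal L$ by $\mathcal L^\delta$ after each application. By \eqref{sym} and \eqref{mom},
\[
EF(\Xi_u^k)=F(\xi^0)+\sum_{j=1}^{m-1}t^j\int_{u>u_1>\dots>u_j>0}\mathcal L^\delta_{u_j}\cdots\mathcal L^\delta_{u_1}F(\xi^0)\,du_1\cdots du_j+\mathrm{Err},
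\]
where
\[
|\mathrm{Err}|\le C\la y\ra^q\Big\{\delta^\beta\sum_{j=1}^mt^j\varpi(2j)+t^m\varpi(2m)\Big\}.
\]
We have $t^j\varpi(2j)\le C\{(\delta/b)^{2j}+\delta^\beta\}$ and $(\delta/b)^{2m}\le\delta^{2m(1-\gamma)}\le\delta^\beta$. The integrals above do not depend on $k$. Hence \eqref{rich} gives, uniformly in $u$,
\begin{equation}\label{extra}
\Big|\sum_ka_kEF(\Xi^k_u)-F(\xi^0)\Big|\le C\delta^\beta\la y\ra^q .
\end{equation}
The choice $F(\xi)=(\chi_b\mathcal Tf)(\xi_2)$ handles $Z_0^\top\theta^f$.

\emph{Step 3: the responses.} Let $F(\xi)=\chi_b(\xi_2)Q(\xi)$, where $Q=\xi_3$ for $f=\mu$ and $Q=\xi_3^2+2\xi_3\xi_4$ for $f=M$. Since $F(\Xi_1^k)=0$, formula \eqref{dyn} gives
\[
ER_0^f=\int_1^4\sum_ka_kE\,\mathcal L_uF(\Xi^k_u)\,du .
\]
For $u\ge1$ we have $\Lambda_0(u)=0$, and therefore
\[
\mathcal L_uF=\chi_b(\xi_2)\big\{\mu(\xi_1)\partial_wQ+\tfrac12M(\xi_1)\partial_w^2Q\big\}.
\]
Replacing $\mu,M$ by $\mu_\delta,M_\delta$ changes this by at most $C\delta^\beta(1+|\xi|)^q$ and produces a family in $\mathcal S_0$. So \eqref{extra} also holds for $\mathcal L_uF$. Finally $\mathcal L_uF(\xi^0)=\chi_b(y)f(y)w^f(u)$, where
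\begin{equation}\label{wf}
w^\mu=\Lambda_2,\qquad w^M=\Lambda_2^2+2\Lambda_2\Lambda_3 .
\end{equation}
Both functions are supported in $[1,3]$ and have integral $1$.
\end{proof}

Let $\mathcal N=\#\{j\ge0:\tau_j\le T\}$, so that $\ell_T\le\mathcal N\le\ell_T+1$.

\begin{lemma}\label{l3}
Almost surely $\ell_\infty=\infty$. There is $\rho>0$ such that $\sigma^2\ge\sigma^2(x)/2$ on $B=[x-2\rho,x+2\rho]$ and the following hold.

(i) $\sup_{a\in B}E^x(L^a_{\tau_1})^2\le C$, and $E^x\sup_{t\le\tau_1}|L_t^a-L^x_t|\to0$ as $a\to x$. In particular $\pi$ has a bounded density on $B$, continuous at $x$ with value $1$.

(ii) $E\mathcal N\le v$, and $v/\ell_T=O_P(1)$.

(iii) For uniformly bounded deterministic functions $g_n$ supported in $[-1,1]$,
\[
\frac1h\int_0^Tg_n\Big(\frac{X_s-x}h\Big)ds=\ell_T\int g_n+o_P(v).
\]
\end{lemma}

\begin{proof}
We use three facts from \cite[Section IV.7]{pr}. The measure $dL^a_s$ is carried by $\{s:X_{s-}=X_s=a\}$. The occupation formula $\int_0^tg(X_s)\sigma^2(X_s)ds=\int g(a)L_t^a\,da$ holds. Finally,
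\begin{equation}\label{mt}
|X_t-a|=|X_0-a|+\int_0^t\sgn(X_{s-}-a)\,dX_s+L^a_t+J^a_t .
\end{equation}
Here $J^a_t=\sum_{s\le t}\phi(X_{s-}-a,X_s-X_{s-})$ with $\phi(u,c)=|u+c|-|u|-c\sgn u$. Note that $0\le\phi(u,c)\le2|c|\one_{\{|u|\le|c|\}}$.

\emph{Step 1: short times.} Choose a compact neighborhood $B_0$ of $x$ on which $\sigma^2\ge\sigma^2(x)/2$. Let $t\le1$ and $y\in B_0$. As $J^a\ge0$, \eqref{mt} gives $E^y(L^a_t)^2\le Ct$ for all $a$. Hence
\begin{equation}\label{occ0}
E^y\int_0^t\one_I(X_s)\,ds\le C\sqrt t\,|I|\qquad\text{for intervals }I\subset B_0 .
\end{equation}
Let $a$ be close to $x$ and let $\epsilon$ be small. A jump with $\zeta\le\epsilon$ contributes to $J^a$ only if $X_{s-}\in B_0$ and $|X_{s-}-a|\le C\zeta$. By \eqref{occ0}, these jumps contribute at most $C\sqrt t\int_{\zeta\le\epsilon}\zeta^2d\nu\le C\sqrt t\,\epsilon^{2-r}$ in mean. The other jumps contribute at most $C_\epsilon t$.

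Next, $|\phi(u,c)-\phi(u',c)|\le2|u-u'|+|c|\,|\sgn u-\sgn u'|$. So by \eqref{occ0} the contributions of the jumps with $\zeta>\epsilon$ at levels $a$ and $x$ differ by at most $C_\epsilon|a-x|$ in expected supremum. By \eqref{occ0} and Doob's inequality, the stochastic integrals in \eqref{mt} differ by at most $C|a-x|^{1/2}$ in the same sense. Letting $a\to x$ and then $\epsilon\to0$ gives
\begin{equation}\label{cont}
\sup_{y\in B_0}E^y\sup_{t\le1}|L^a_t-L^x_t|\to0 .
\end{equation}

Freezing the coefficients at $y$ and dropping the drift changes $X_t$ by $O(t)$ in $L^2$, by \eqref{mom}. The frozen jump part is centered and independent of $W$. Jensen's inequality thus gives $E^y|X_t-y|\ge|\sigma(y)|\sqrt{2t/\pi}-Ct$. By \eqref{mt},
\[
E^yL_t^x\ge|\sigma(y)|\sqrt{2t/\pi}-C\sqrt t\,\epsilon^{2-r}-C_\epsilon t-2|y-x| .
\]
Choose $\epsilon$, then $t=t_*\le1$, then $\rho$, all small. The Paley--Zygmund inequality yields $c_*>0$ with
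\begin{equation}\label{pz}
P^y(\ell_{t_*}>c_*)\ge c_*\qquad(y\in B).
\end{equation}

\emph{Step 2: cycles.} Let $S_1$ be the first entrance time of $B$, and let $S_{k+1}=\inf\{t\ge S_k+t_*:X_t\in B\}$. These times are finite by recurrence. By \eqref{pz} and the conditional Borel--Cantelli lemma, $\ell_\infty=\infty$. So every $\tau_j$ is finite, and $X_{\tau_j}=x$ by right continuity. By the strong Markov property the cycles $(\tau_{j-1},\tau_j]$, $j\ge1$, are independent of each other and of $\mathscr F_{\tau_0}$. Each is distributed as $(0,\tau_1]$ under $P^x$.

On $\{S_k\le\tau_1\}$, at most $1/c_*$ of the first $k-1$ blocks $[S_l,S_l+t_*]$ add more than $c_*$ to $\ell$. So $P^x(S_k\le\tau_1)$ decays geometrically, by \eqref{pz}. For $a\in B$, the process $L^a$ increases only on the blocks. Minkowski's inequality gives
\[
\{E^x(L^a_{\tau_1})^2\}^{1/2}\le C\sum_kP^x(S_k\le\tau_1)^{1/2}\le C .
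\]
Summing \eqref{cont} over the blocks proves the second claim in (i). The density of $\pi$ on $B$ is $E^xL^a_{\tau_1}/\sigma^2(a)$, and (i) follows.

Let $H(t)=\sum_{j\ge0}P^x(\tau_j\le t)$. Then $E\mathcal N\le H(T)$ and $v-1\le H(T)\le v$. As $P^x(\tau_{jk}\le t)\le P^x(\tau_k\le t)^j$, we have $H(t)\le k/P^x(\tau_k>t)$. The renewal function $H$ is subadditive. Therefore
\[
P(\mathcal N\le k)\le P(\tau_0>T/2)+\frac{k}{H(T/2)}\le P(\tau_0>T/2)+\frac{2k}{H(T)},
\]
which proves (ii).

The left side of (iii) equals $\int g_n(u)L_T^{x+hu}\sigma^{-2}(x+hu)\,du$. The time before $\tau_0$ contributes $O_P(1)$, since $\sup_aEL^a_t<\infty$ for each $t$. For the later times, Wald's identity bounds the mean absolute difference between the local times at $a$ and $x$ by $v\,E^x\sup_{t\le\tau_1}|L^a_t-L_t^x|$. Now use (i) and the continuity of $\sigma$.
\end{proof}

Define the martingales
\begin{align*}
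\mathcal V^\mu_t&=\int_0^t\sigma(X_{s-})\,dW_s+\int_0^t\!\!\int c(X_{s-},z)\,\widetilde N(ds,dz),\\
\mathcal V^M_t&=\int_0^t\!\!\int c^2(X_{s-},z)\,\widetilde N(ds,dz).
\end{align*}
The vector $\mathcal V=(\mathcal V^\mu,\mathcal V^M)^\top$ has predictable bracket $\int_0^t\Sigma(X_s)ds$.

\begin{lemma}\label{l4}
For bounded $g$ supported in $[-1,1]$,
\[
\frac1{\sqrt{h\ell_T}}\int_0^Tg\Big(\frac{X_{s-}-x}h\Big)d\mathcal V_s\Longrightarrow N\Big(0,\Sigma(x)\int g^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $\lambda\in\mathbb R^2$ and put $s^2=\lambda^\top\Sigma(x)\lambda\int g^2$. Let
\[
\mathcal M_t=(vh)^{-1/2}\int_0^tg\Big(\frac{X_{u-}-x}h\Big)\lambda^\top d\mathcal V_u .
\]
Let $\eta_j$ be the increment of $\mathcal M$ over the $j$th cycle and $\eta_j^*$ its oscillation there. Lemma \ref{l3}(i) and the Burkholder--Rosenthal inequality give
\begin{equation}\label{eta}
E\eta_j=0,\qquad vE\eta_j^2\to s^2,\qquad vE(\eta_j^*)^4\le\frac C{vh}\to0 .
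\end{equation}
Put $\mathcal W(u)=\sum_{j\le uv}\eta_j$. The bracket of $\mathcal M$ at $\tau_0$ is $O_P(1/v)$, and $\max_{j\le Av}\eta^*_j\to0$ in probability for each $A$. Hence $\mathcal M_T=\mathcal W(\mathcal N/v)+o_P(1)$.

We show that $\mathcal W(u)$ is asymptotically independent of $\mathcal N/v$, using Tikhomirov's differential equation method \cite{ti}. Let $\mathcal N_j\ge\mathcal N$ be the count obtained when the duration of the $j$th cycle is set to zero. It does not depend on that cycle. Since the durations are i.i.d.,
\[
E(\mathcal N_j-\mathcal N)=\sum_{k\ge j}\{P(\tau_{k-1}\le T)-P(\tau_k\le T)\}\le1 .
\]
Let $\phi$ be bounded and Lipschitz, and put $F=\phi(\mathcal N/v)$ and $F_j=\phi(\mathcal N_j/v)$. Then $E|F-F_j|\le C/v$. For fixed $u$ and any $\epsilon>0$,
\[
\sum_{j\le uv}E|\eta_j||F-F_j|\le C\epsilon+C\epsilon^{-3}vE\eta_1^4 ,
\]
so the left side tends to $0$. By \eqref{eta}, the function $\Psi(\theta)=E[Fe^{\mathrm i\theta\mathcal W(u)}]$ therefore satisfies, locally uniformly in $\theta$,
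\begin{align*}
\Psi'(\theta)&=\mathrm i\sum_{j\le uv}E[\eta_je^{\mathrm i\theta\eta_j}]\,E[F_je^{\mathrm i\theta(\mathcal W(u)-\eta_j)}]+o(1)\\
&=-\theta us^2\Psi(\theta)+o(1).
\end{align*}
It follows that
\begin{equation}\label{ind}
E\big[\phi(\mathcal N/v)e^{\mathrm i\theta\mathcal W(u)/\sqrt u}\big]=e^{-\theta^2s^2/2}E\phi(\mathcal N/v)+o(1).
\end{equation}

By Lemma \ref{l3}(ii), $\mathcal N/v$ lies in $[1/A,A]$ with probability close to $1$ when $A$ is large. Take finitely many hat functions of mesh $\epsilon<1/(2A)$ that sum to $1$ on this interval. Apply \eqref{ind} to each, with $u$ its center, and add. By \eqref{eta} and the invariance principle, $\mathcal W$ is asymptotically equicontinuous on compact sets. So the centers may be replaced by $\mathcal N/v$, with an error that vanishes as $n\to\infty$ and then $\epsilon\to0$. Letting $A\to\infty$ gives $\mathcal W(\mathcal N/v)/\sqrt{\mathcal N/v}\Rightarrow N(0,s^2)$. Finally $\mathcal N/\ell_T\to1$.
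\end{proof}

To handle the time before $\tau_0$, fix $s_0>0$. Define the stopping time $\varsigma$ to be $s_0$ if $\tau_0>s_0$, and $\infty$ otherwise. Put $I_i=\one_{\{t_{i-1}<\varsigma\}}$. Since $P(\varsigma=\infty)\to1$ as $s_0\to\infty$, the factors $I_i$ may be inserted when proving bounds in probability. By Wald's identity, for $g\ge0$,
\begin{equation}\label{wald}
E\int_0^{T\wedge(\varsigma+1)}g(X_s)\,ds\le E\int_0^{s_0+1}g(X_s)\,ds+v\,\pi(g).
\end{equation}
The first measure on the right has all moments and a bounded density on $B$. Define
\begin{gather*}
\Omega_i=\sup_{t_{i-1}\le s\le t_{i+4m}}|X_s-X_{t_{i-1}}|,\qquad \omega_i=\frac{\Omega_i\wedge b}h,\\
A_i=\{|X_{t_{i-1}}-x|\le h+\Omega_i\}.
\end{gather*}
On $A_i$ we have $\la X_s\ra\le C(1+\Omega_i)$ for $t_{i-1}\le s\le t_{i+4m}$.

\begin{lemma}\label{l5}
For every $q\ge0$,
\begin{align*}
\frac\Delta h\sum_iE\big[I_i\one_{A_i}(1+\Omega_i)^q\big]&\le Cv,\\
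\frac\Delta h\sum_iE\big[I_i\one_{A_i}(1+\Omega_i)^q(\omega_i+\omega_i^\beta)\big]&\le Cv\varepsilon_n .
\end{align*}
\end{lemma}

\begin{proof}
Let $\pi_n(dy)=v^{-1}\Delta\sum_iP(I_i=1,\,X_{t_{i-1}}\in dy)$. By \eqref{mom} there is $C'$ with $P^y(X^*_\Delta\le C'\delta\la y\ra)\ge1/2$ for all $y$. Hence, for $\delta\le u\le\rho$,
\[
\Delta\one_{\{|X_{t_{i-1}}-x|\le u\}}\le2E_{i-1}\int_{t_{i-1}}^{t_i}\one_{\{|X_s-x|\le u+C\delta\}}\,ds .
\]
In the same way $\Delta\la X_{t_{i-1}}\ra^a\le CE_{i-1}\int_{t_{i-1}}^{t_i}\la X_s\ra^ads$ for each real $a$. With \eqref{wald} and $v\to\infty$, we get for $u\ge\delta$
\begin{equation}\label{pin}
\pi_n\{|y-x|\le u\wedge\rho\}\le Cu,\qquad \int\la y\ra^ad\pi_n\le C\Big(1+\int\la y\ra^ad\pi\Big).
\end{equation}

For $j\in\{0,1,\beta\}$ let $\varphi(u)=(1+u)^q\{(u\wedge b)/h\}^j$. By the Markov property it suffices to prove
\begin{equation}\label{goal}
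\int E^y[\one_{A_1}\varphi(\Omega_1)]\,\pi_n(dy)\le Ch\{(\delta/h)^j+o(1)\}.
\end{equation}
Consider first the region $|y-x|\le\rho$. Split according to whether $\Omega_1\le\delta$ or $u<\Omega_1\le2u$, with $u\in\{\delta,2\delta,4\delta,\dots\}$. By \eqref{pin}, and \eqref{tail} with a large exponent $q'$, this region contributes at most
\[
Ch\varphi(\delta)+C\sum_u(h+u)\varphi(2u)\big\{(\delta/u)^{q'}+\Delta\min(u^{-r},u^{-q'})\big\}.
\]
The first term and the terms with $(\delta/u)^{q'}$ add up to at most $Ch(\delta/h)^j$. Of the other terms, those with $u\le h$ add up to at most $Ch\delta^{2-r}=o(h)$. For $u>h$ we may replace $j$ by $\beta$, and $u^{1-r}(u\wedge b)^\beta\le b^{\beta+1-r}$. So these terms add up to at most
\[
C\Delta h^{-\beta}b^{\beta+1-r}\log(1/h)\le Ch\cdot h^{\gamma(\beta+1-r)-(\beta-1)}\log(1/h)=o(h),
\]
by Assumption \ref{a3}.

If $|y-x|>\rho$, then $A_1$ forces $\Omega_1\ge\la y\ra/C$. By \eqref{mom}, for large $q'$,
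\[
E^y[\one_{A_1}\varphi(\Omega_1)]\le C(b/h)^\beta\Delta\,\la y\ra^{q-q'(1-\vartheta)} .
\]
Under either part of Assumption \ref{a2}, we can choose $q'$ so that the last factor has bounded $\pi_n$-integral. Finally $\Delta(b/h)^\beta\le\Delta h^{-\beta}b^{\beta+1-r}=o(h)$. This proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{l6}
Let $g$ be Lipschitz and supported in $[-1,1]$. Put $g_i=g((\widetilde X_i-x)/h)$.

(i) Let $\psi=\psi_n$ be locally Lipschitz, with $|\psi(0)|\le C$ and $|\psi'(u)|\le C\la u\ra^{\beta-1}$ for almost all $|u|\le2b/h$. Let $y_i$ be random points with $|y_i-X_{t_{i-1}}|\le\Omega_i$. Then
\[
\frac\Delta h\sum_ig_i\,\chi_b(y_i)\,\psi\Big(\frac{y_i-x}h\Big)=\ell_T\int g\psi+O_P(v\varepsilon_n).
\]

(ii) For $f\in\{\mu,M\}$,
\[
\Delta\sum_ig_i(e_i^f-E_ie^f_i)=\int_0^Tg\Big(\frac{X_{s-}-x}h\Big)d\mathcal V^f_s+O_P\big(\sqrt{vh\varepsilon_n}\big).
\]
\end{lemma}

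\begin{proof}
Outside $A_i$, both $g_i$ and $g((X_s-x)/h)$ vanish for $t_{i-1}\le s\le t_{i+4m}$. Also $\min(1,\Omega_i/h)\le\omega_i$.

(i) Let $\phi(y)=\chi_b(y)\psi((y-x)/h)$. Then
\[
|\phi'(y)|\le Ch^{-1}\la(y-x)/h\ra^{\beta-1}\one_{\{|y-x|\le2b\}} .
\]
If $g_i\ne0$, integration gives $|\phi(y_i)-\phi(\widetilde X_i)|\le C(\omega_i+\omega_i^\beta)$. Moreover $g_i\phi(\widetilde X_i)=(g\psi)((\widetilde X_i-x)/h)$, and $g\psi$ is bounded and Lipschitz uniformly in $n$. So for $t_{i-1}\le s\le t_i$,
\[
\Big|g_i\phi(y_i)-(g\psi)\Big(\frac{X_s-x}h\Big)\Big|\le C\one_{A_i}(\omega_i+\omega_i^\beta).
\]
Integrate in $s$, sum over $i$, and apply Lemmas \ref{l5} and \ref{l3}(iii). The last $4m$ intervals contribute $O(\Delta/h)$.

(ii) With $w^f$ from \eqref{wf}, let $w_{i,k}(s)=w^f((s-t_i)/(k\Delta))$. We first show that
\begin{equation}\label{qrep}
E_i\Big(Q^f_{i,k}-\int w_{i,k}\,d\mathcal V^f\Big)^2\le C\Delta^2\la X_{t_i}\ra^4 .
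\end{equation}
For $f=\mu$ the difference is $\int w_{i,k}(s)\mu(X_s)ds$, and the bound is immediate. For $f=M$, apply It\^o's formula to $\xi_3^2+2\xi_3\xi_4$ along the process $\Xi^k$ of Lemma \ref{l2}, started at $t_i$. Since $d[X]_s=M(X_s)ds+d\mathcal V_s^M$, the difference is
\[
\int w_{i,k}(s)M(X_s)\,ds+\int_{t_i}^{t_{i+4k}}\Phi_{s-}\,dX_s ,
\]
where $\Phi$ is a combination of the last two coordinates of $\Xi^k$ with bounded coefficients. Integration by parts gives $|\Phi_s|\le C\sup_{t_i\le u\le s}|X_u-X_{t_i}|$. So \eqref{mom} gives $E_i[\Phi_s^2\la X_s\ra^2]\le C\Delta\la X_{t_i}\ra^4$, and \eqref{qrep} follows.

Write $\chi_{i,k}=\chi_b(\overline X^{(1)}_{i,k})$ and $\bar g_s=g((X_{s-}-x)/h)$. As $\chi_b\mathcal Tf$ is bounded, \eqref{qrep} yields
\[
\Delta g_ie_i^f=\sum_k\frac{a_k}k\Big\{\int w_{i,k}\,\bar g\,d\mathcal V^f+H_{i,k}\Big\},
\]
where
\[
H_{i,k}=\int w_{i,k}(s)(g_i\chi_{i,k}-\bar g_s)\,d\mathcal V_s^f+g_iH'_{i,k},\qquad E_i(H'_{i,k})^2\le C\Delta^2\la X_{t_i}\ra^4 .
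\]
The integrands are predictable, because $w_{i,k}$ vanishes before $t_{i+k}$. In particular both stochastic integrals have $E_i$-mean zero.

When $g_i\neq0$ we have $\chi_b(\widetilde X_i)=1$. So $|g_i\chi_{i,k}-\bar g_s|\le C\one_{A_i}\min(1,\Omega_i/h)$ on the support of $w_{i,k}$. The It\^o isometry and Lemma \ref{l5} give
\[
\sum_iE[I_iH_{i,k}^2]\le C\Delta\sum_iE\big[I_i\one_{A_i}(1+\Omega_i)^4(\omega_i+\Delta)\big]\le Cvh\varepsilon_n .
\]
The variables $I_i(H_{i,k}-E_iH_{i,k})$ are orthogonal at lags of at least $4m$. Their sum is therefore $O_P(\sqrt{vh\varepsilon_n})$.

The identity $\sum_{l\in\mathbb Z}\Lambda_l=1$ and its square show that $\sum_{l\in\mathbb Z}w^f(u+l)=1$ for both choices of $f$. Hence $\sum_iw_{i,k}=k$ on $[t_{4m},t_{n-4m}]$. This sum is bounded on the rest of $[0,T]$, which contributes $O_P(\delta)$. As $\sum_ka_k=1$, the proof is complete.
\end{proof}

\subsection{The proof of Theorem \ref{mr}}\label{sp}

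\begin{proof}
Put $S_n=\frac\Delta h\sum_iG_iZ_i^\top$ and $\Upsilon_n^f=\frac\Delta h\sum_iG_ie_i^f$. When $S_n$ is invertible,
\begin{equation}\label{id}
\hat f_n(x)-f(x)=U(0)^\top S_n^{-1}\Upsilon_n^f .
\end{equation}
Apply Lemma \ref{l6}(i) to the coordinates $g$ of $KU$, with $\psi(u)=u^l$, $l\le d$, and $y_i=\overline X^{(1)}_{i,k}$. Apply it also with $g=K$, $\psi=1$ and $y_i=\widetilde X_i$. This gives
\begin{equation}\label{des}
S_n=\ell_TS+O_P(v\varepsilon_n),\qquad \hat\ell_n=\ell_T+O_P(v\varepsilon_n).
\end{equation}

Split $e_i^f$ into $e_i^f-E_ie_i^f$ and $E_ie_i^f$. Lemma \ref{l6}(ii) handles the first part. For the second use Lemma \ref{l2}, and then Lemma \ref{l6}(i) with $y_i=X_{t_i}$ and $\psi(u)=h^{-\beta}(f-\mathcal Tf)(x+hu)$. By Lemma \ref{l5}, the error term of Lemma \ref{l2} contributes $O_P(v\delta^\beta)$, and $\delta^\beta\le h^\beta\varepsilon_n$. Thus
\begin{multline}\label{num}
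\Upsilon_n^f=\ell_T\int(KU)(u)(f-\mathcal Tf)(x+hu)\,du\\
+\frac1h\int_0^T(KU)\Big(\frac{X_{s-}-x}h\Big)d\mathcal V^f_s
+O_P\big(\varepsilon_nvh^\beta+\sqrt{\varepsilon_nv/h}\big).
\end{multline}
The first term is $O_P(vh^\beta)$. The second is $O_P(\sqrt{v/h})$, by the It\^o isometry and \eqref{wald}. So far we have not used $\Delta/h^2\to0$.

\medskip\noindent\textbf{Consistency and rate.} Now $\varepsilon_n\to0$. By \eqref{des} and Lemma \ref{l3}(ii), $S_n/\ell_T\to S$ and $\hat\ell_n/\ell_T\to1$ in probability. Part (i) follows from \eqref{id} and \eqref{num}.

\medskip\noindent\textbf{Asymptotic normality.} We have $\int K^*(u)u^ldu=\one_{\{l=0\}}$ for $l\le d$, so $\int K^*(u)\mathcal Tf(x+hu)du=f(x)$. Therefore
\[
\hat f_n(x)-f(x)-B_n^f=\frac1{h\ell_T}\int_0^TK^*\Big(\frac{X_{s-}-x}h\Big)d\mathcal V_s^f+o_P\big(h^\beta+(vh)^{-1/2}\big).
\]
If $vh^{2\beta+1}=O(1)$, the remainder is $o_P((vh)^{-1/2})$. Lemma \ref{l4} with $g=K^*$ gives (ii). The ergodic form follows from $\ell_T/T\to p(x)$.
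\end{proof}

\begin{proof}[Proof of Remark \ref{ci}]
Since $\int\Lambda_2^j=2/(j+1)$, It\^o's formula and \eqref{mom} give
\[
\Big|E_iD_{i,1}^j-\frac{2\Delta}{j+1}M_j(X_{t_i})\Big|\le C\Delta^{3/2}\la X_{t_i}\ra^q,\qquad E_iD_{i,1}^{2j}\le C\Delta\la X_{t_i}\ra^q .
\]
By Lemma \ref{l5} and orthogonality at lags of at least $3$, the kernel weighted sum of $D^j_{i,1}-E_iD^j_{i,1}$ is $O_P(\sqrt{vh})=o_P(h\hat\ell_n)$. On $A_i$ we have $|M_j(X_{t_i})-M_j(x)|\le C(1+\Omega_i)^q(h+\omega_i)$. Another use of Lemma \ref{l5} finishes the proof.
\end{proof}

\begin{remark}\label{pure}
Under mixing, $\sigma(x)$ may vanish. In place of Assumption \ref{a2}, let $X$ be stationary with all moments, with a density $p$ that is continuous and positive at $x$, and with $\rho$-mixing coefficients that are integrable in time. Then Theorem \ref{mr} holds with $v_n=T$ and with $\ell_T$ defined as $p(x)T$.

Indeed, \eqref{wald} with $\varsigma=\infty$ and \eqref{pin} hold with the stationary law in place of $\pi$. The left side of Lemma \ref{l3}(iii) has mean $p(x)T\int g_n+o(T)$ and variance $O(T/h)=o(T^2)$, so that statement holds. Hence the bracket of $\mathcal M_T$ in Lemma \ref{l4} converges in probability to $p(x)s^2$. The expected sum of the fourth powers of its jumps is $O(1/(Th))$, so Lemma \ref{l4} follows from the martingale central limit theorem. The rest of the proof is unchanged.
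\end{remark}

\subsection{The proof of Theorem \ref{sharp}}

\begin{proof}[Proof of (i)]
On $\Theta$ we have $\tau_0=0$. The constants and $o(1)$ terms in Lemmas \ref{l1}--\ref{l3}, \ref{l5} and \ref{l6} depend on the model only through the constants that define $\Theta$. So \eqref{des} and \eqref{num} hold uniformly over $\Theta$. Wald's identity gives $T\le E\tau_{\mathcal N}\le v\,\pi(\mathbb R)$, so $v\ge T/C_r$. Thus Assumption \ref{a4} holds, and $\varepsilon_n\le1/A+o(1)$.

The constants in \eqref{des} do not depend on $A$. By Lemma \ref{l3}(ii) we can therefore fix $A$ and $C$ so that, for large $n$, $S_n$ is invertible with $\|S_n^{-1}\|\le C/v$ with probability at least $1-\epsilon/2$. The claim follows from \eqref{id} and \eqref{num}, since
\[
h^\beta+(vh)^{-1/2}\le CA^\beta(\mathfrak r_n+\Delta^{\beta/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
By translation take $x=0$. We may assume $s_n>0$. Put $\epsilon=2s_n$, $\eta=\epsilon^{1/\beta}$ and $\psi(y)=\chi(2y/\eta)$. Let $\sigma=1$ and let $\nu$ be the standard normal law, with density $\varphi$. Consider three models:
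\[
\begin{array}{lll}
P_0:&\mu(y)=-y,&c(y,z)=z;\\
P_\mu:&\mu(y)=-y+\epsilon\psi(y),&c(y,z)=z;\\
P_M:&\mu(y)=-y,&c(y,z)=z\{1+\epsilon\psi(y)\}.
\end{array}
\]
The values of $f(0)$ under $P_0$ and $P_f$ differ by at least $2s_n$. So it suffices to show that the models lie in $\Theta$, and that the laws of the data under $P_0$ and $P_f$ merge in total variation.

\emph{Step 1: membership.} The H\"older norm of $\epsilon\psi$ is bounded, so Assumption \ref{a1} holds uniformly. The generator maps $y^{2q}$ to a function bounded above by $C-y^{2q}$. Hence $\sup_tEX_t^{2q}\le C$ for every integer $q\ge1$.

With probability $e^{-1}$ there is no jump in $[0,1]$. On that event $X$ is a unit diffusion whose drift is locally bounded, uniformly in $n$. Girsanov's theorem then shows that $E^y\ell_1$ is bounded away from zero on compact sets. Together with the moment bound, this gives $E\ell_t\ge t/C$ for $t\ge1$. So $\ell_\infty=\infty$ almost surely, since otherwise regeneration would give $\ell_\infty$ a geometric tail. In particular $X$ is recurrent at $0$. The elementary renewal theorem gives $\pi(\mathbb R)=E\tau_1\le C$. The strong law over cycles and Fatou's lemma give $\int y^{2q}d\pi\le\pi(\mathbb R)\sup_tEX_t^{2q}\le C$.

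\emph{Step 2: likelihood ratios.} From now on expectations are under $P_0$, and $J$ is the compound Poisson part of $X$. By Girsanov's theorem \cite[Chapter III]{js}, the density of $P_f$ on paths is the stochastic exponential of $N^f$, where
\begin{align*}
N^\mu_t&=\epsilon\int_0^t\psi(X_s)\,dW_s,\\
N^M_t&=\sum_{s\le t:\,J_s\ne J_{s-}}\big\{\lambda(\epsilon\psi(X_{s-}),J_s-J_{s-})-1\big\},\qquad
\lambda(a,z)=\frac{\varphi(z/(1+a))}{(1+a)\varphi(z)} .
\end{align*}
We have $\int\{\lambda(a,z)-1\}\varphi(z)dz=0$, and $|\lambda(a,z)-1|\le Cae^{z^2/8}$ for small $a\ge0$. So each $N^f$ is a martingale whose bracket has density at most $C\epsilon^2\one_{\{|X_s|\le\eta\}}$.

Enlarge the data to $\mathscr G_n$, where $\mathscr G_i$ is generated by $(X_{t_j},Y_{t_j})_{j\le i}$ and all the jumps of $X$ up to $t_i$. Solving the linear equation shows that, under $P_0$, $\mathscr G_i$ is generated by $J$ on $[0,t_i]$ and the Gaussian vectors
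\[
\mathsf G_j=\int_{t_{j-1}}^{t_j}\mathsf e(s-t_{j-1})\,dW_s,\quad j\le i,\qquad \mathsf e(u)=\Big(1,\frac{e^u-1}\Delta\Big)^{\!\top}.
\]
Given $\mathscr G_n$, the Brownian increment processes on different sampling intervals are independent. So the likelihood ratio on $\mathscr G_n$ is $\prod_{i=1}^n(1+\xi_i)$, with $\xi_i=E[\mathcal E_i-1\mid\mathscr G_i]$. Here $\mathcal E_i$ is the stochastic exponential of $N^f$ over $(t_{i-1},t_i]$.

The $\xi_i$ are martingale differences. If $\sum_{i=1}^nE\xi_i^2\to0$, then $\sum\xi_i$ and $\sum\xi_i^2$ tend to $0$ in probability. The product then tends to $1$ in probability, and in $L^1$ by Scheff\'e's lemma. It remains to bound this sum.

Let $N_i=N^f_{t_i}-N^f_{t_{i-1}}$. The bound on the bracket gives $E(\mathcal E_i-1-N_i)^2\le C\epsilon^4\Delta^2$. Therefore
\begin{equation}\label{xi}
\sum_{i=1}^nE\xi_i^2\le CT\epsilon^4+C\epsilon^2+2\sum_{i\le n:\,t_{i-1}\ge1}E\big(E[N_i\mid\mathscr G_i]^2\big).
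\end{equation}

\emph{Step 3: loss of information inside an interval.} Fix $\kappa\in(0,1/2]$ and $i$ with $t_{i-1}\ge1$. Let $\mathcal I=(t_{i-1}+\kappa\Delta,\,t_i-\kappa\Delta)$. Given $J$, the variable $X_{s-}$ is Gaussian, with variance bounded below for $s\ge1$. Thus
\begin{equation}\label{p1}
P(|X_{s-}|\le\eta\mid J)\le C\eta .
\end{equation}
For $s\in\mathcal I$, it is also Gaussian given $\mathscr G_i$. Its conditional variance is the squared distance in $L^2[t_{i-1},t_i]$ from $u\mapsto e^{u-s}\one_{\{u\le s\}}$ to the span of the coordinates of $\mathsf e(\cdot-t_{i-1})$. After rescaling time to $[0,1]$, these functions approach a step function and the functions $1,u$, uniformly as $\Delta\to0$. Unit steps located in $[\kappa,1-\kappa]$ stay at a positive distance from the affine functions. So the conditional variance is at least $\Delta/C_\kappa$, and
\begin{equation}\label{p2}
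\Pi_s:=P(|X_{s-}|\le\eta\mid\mathscr G_i)\le C_\kappa\,\eta/\delta\qquad(s\in\mathcal I).
\end{equation}
We claim that
\begin{equation}\label{loss}
E\big(E[N_i\mid\mathscr G_i]^2\big)\le C\epsilon^2\eta\Delta\,(\kappa+C_\kappa\eta/\delta),
\end{equation}
where $C$ does not depend on $\kappa$.

Let $f=M$. Then $|E[N_i\mid\mathscr G_i]|\le C\epsilon\sum_se^{z_s^2/8}\Pi_s$, where the sum is over the jump times in $(t_{i-1},t_i]$ and $z_s$ is the jump size. By the Cauchy--Schwarz inequality, the square of this sum is at most the number of jumps times $\sum_se^{z_s^2/4}\Pi_s^2$. Bound one factor $\Pi_s$ by \eqref{p2} on $\mathcal I$ and by $1$ elsewhere. Given $J$, the other factor has mean at most $C\eta$, by \eqref{p1}. Taking the expectation over $J$ proves \eqref{loss}.

Let $f=\mu$. By \eqref{p1}, the part of $N_i$ outside $\mathcal I$ has second moment at most $C\epsilon^2\eta\kappa\Delta$. For the rest we use the semimartingale decomposition of a generalized Brownian bridge \cite{sy}. In the filtration $\mathscr F_s\vee\mathscr G_i$, the process $W$ on $\mathcal I$ is a Brownian motion plus the drift
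\[
\alpha_s=\mathsf e_s^\top\Big(\int_s^{t_i}\mathsf e_u\mathsf e_u^\top du\Big)^{-1}\int_s^{t_i}\mathsf e_u\,dW_u,\qquad \mathsf e_u=\mathsf e(u-t_{i-1}).
\]
The variable $\alpha_s$ is independent of $X_s$, and $E\alpha_s^2\le C_\kappa/\Delta$ on $\mathcal I$. We have
\[
E\Big[\int_{\mathcal I}\psi(X_s)\,dW_s\,\Big|\,\mathscr G_i\Big]=\int_{\mathcal I}E[\psi(X_s)\alpha_s\mid\mathscr G_i]\,ds .
\]
By the conditional Cauchy--Schwarz inequality, \eqref{p2} and \eqref{p1},
\[
E\big(E[\psi(X_s)\alpha_s\mid\mathscr G_i]^2\big)\le C_\kappa\frac\eta\delta\,E\big[\alpha_s^2\one_{\{|X_s|\le\eta\}}\big]\le C_\kappa\frac{\eta^2}{\delta\Delta}.
\]
Minkowski's inequality now gives \eqref{loss}.

\emph{Step 4: conclusion.} We have $T\epsilon^2\eta=(2s_n/\mathfrak r_n)^{2+1/\beta}$. Also $T\epsilon^4\to0$, since $s_n=O(\mathfrak r_n)$ and $\beta\ge1$. By \eqref{xi} and \eqref{loss},
\[
\sum_{i=1}^nE\xi_i^2\le C(s_n/\mathfrak r_n)^{2+1/\beta}(\kappa+C_\kappa\eta/\delta)+o(1).
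\]
If $s_n=o(\mathfrak r_n)$, take $\kappa=1/2$. Then $\mathcal I$ is empty, the term with $\eta/\delta$ is absent, and the sum tends to $0$. If $s_n=O(\mathfrak r_n)$ and $n\Delta^{\beta+3/2}\to\infty$, then
\[
(\eta/\delta)^{2\beta+1}\le\frac C{n\Delta^{\beta+3/2}}\to0 .
\]
Letting $n\to\infty$ and then $\kappa\to0$ again shows that the sum tends to $0$.

Finally, $n\Delta^{\beta+3/2}=O(1)$ is equivalent to $\Delta^{\beta/2}=O(\mathfrak r_n)$. So part (i) gives one direction of the stated equivalence. The other follows from the lower bound along a subsequence on which $n\Delta^{\beta+3/2}\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bn} F. M. Bandi, T. H. Nguyen, On the functional estimation of jump-diffusion models, J. Econometrics 116 (2003) 293--328.

\bibitem{cz} Y. Chen, L. Zhang, Local linear estimation of second-order jump-diffusion model, Comm. Statist. Theory Methods 44 (2015).

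\bibitem{cgr} F. Comte, V. Genon-Catalot, Y. Rozenholc, Nonparametric adaptive estimation for integrated diffusions, Stochastic Process. Appl. 119 (2009) 811--834.

\bibitem{ds} S. Ditlevsen, M. S{\o}rensen, Inference for observations of integrated diffusion processes, Scand. J. Statist. 31 (2004) 417--429.

\bibitem{fg} J. Fan, I. Gijbels, Local Polynomial Modelling and Its Applications, Chapman and Hall, 1996.

\bibitem{fs} B. Funke, \'E. Schmisser, Adaptive nonparametric drift estimation of an integrated jump diffusion process, ESAIM Probab. Stat. 22 (2018) 236--260.

\bibitem{gl} A. Gloter, Parameter estimation for a discretely observed integrated diffusion process, Scand. J. Statist. 33 (2006) 83--104.

\bibitem{hnip} J. A. Hausman, W. K. Newey, H. Ichimura, J. L. Powell, Identification and estimation of polynomial errors-in-variables models, J. Econometrics 50 (1991) 273--295.

\bibitem{hl} R. H\"opfner, E. L\"ocherbach, Limit theorems for null recurrent Markov processes, Mem. Amer. Math. Soc. 161 (2003).

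\bibitem{js} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

\bibitem{jz} S. Ji, L. Zhu, Uniform convergence rate of the nonparametric estimator for integrated diffusion processes, arXiv:2410.05822.

\bibitem{ke} M. Kessler, Estimation of an ergodic diffusion from discrete observations, Scand. J. Statist. 24 (1997) 211--229.

\bibitem{ll} D. Loukianova, O. Loukianov, Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions, Ann. Inst. H. Poincar\'e Probab. Statist. 44 (2008) 771--786.

\bibitem{ma} C. Mancini, Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps, Scand. J. Statist. 36 (2009) 270--296.

\bibitem{ni} J. Nicolau, Nonparametric estimation of second-order stochastic differential equations, Econometric Theory 23 (2007) 880--898.

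\bibitem{nw} Nonparametric estimation of second-order jump-diffusion model, preprint, arXiv:1106.5547.

\bibitem{pw} J. Y. Park, B. Wang, Nonparametric estimation of jump diffusion models, J. Econometrics 222 (2021) 688--715.

\bibitem{pr} P. Protter, Stochastic Integration and Differential Equations, 2nd ed., Springer, 2004.

\bibitem{scw} Y. Song, Y. Chen, Z. Wang, Bias correction estimation for continuous-time asset return model with jumps, arXiv:1802.04925.

\bibitem{shz} Y. Song, W. Hou, S. Zhou, Variance reduction estimation for return models with jumps using gamma asymmetric kernels, Stud. Nonlinear Dyn. Econom. (2019), doi:10.1515/snde-2018-0001.

\bibitem{slw} Y. Song, Z. Lin, H. Wang, Re-weighted Nadaraya--Watson estimation of second-order jump-diffusion model, J. Statist. Plann. Inference 143 (2013).

\bibitem{sw} Y. Song, H. Wang, Local nonparametric estimation for second-order jump-diffusion model using Gamma asymmetric kernels, arXiv:1707.01705.

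\bibitem{sy} T. Sottinen, A. Yazigi, Generalized Gaussian bridges, Stochastic Process. Appl. 124 (2014) 3084--3105.

\bibitem{st} R. Stanton, A nonparametric model of term structure dynamics and the market price of interest rate risk, J. Finance 52 (1997) 1973--2002.

\bibitem{ti} A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, Theory Probab. Appl. 25 (1980) 790--809.

\bibitem{zh} B. Zhou, High-frequency data and volatility in foreign-exchange rates, J. Bus. Econom. Statist. 14 (1996) 45--52.

\end{thebibliography}

\end{document}
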